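# Decentralized Composite Convex Optimization over Directed Networks with Õ(√p) Rounds and Õ(p) Vectors per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimization of a sum of private convex functions on $\mathbb R^p$ over a fixed, strongly connected directed network of diameter $\Delta$. The functions may be nonsmooth and may encode constraints. Each link carries $K$ vectors of logarithmic precision per iteration, and local computation is unrestricted. The agents are given rooted spanning trees, a bound on the distance to a minimizer, and a starting ball on which the optimality gap has a known bound. We give a randomized algorithm that halves this bound every $\tilde O(\Delta\sqrt p+p/K)$ iterations in expectation, without smoothness or strong convexity. Each digit of accuracy thus costs $\tilde O(\sqrt p)$ rounds of network-wide summation and only $\tilde O(p)$ summed vectors in total. For quadratic-plus-Lipschitz objectives accessed through Gaussian-averaged gradients, both counts are optimal up to logarithmic factors at inverse polynomial accuracy and tolerance. The main tool is a proof that a full-rank change of the smoothing covariance can be replaced by a random change of rank $\tilde O(\sqrt p)$.

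## 1. Introduction

Suppose that $n$ agents on a directed network wish to solve

$$
\min_{x\in\mathbb R^p} f(x)=\sum_{i=1}^n f_i(x),\qquad f_i=s_i+r_i. \tag{1.1}
$$

Only agent $i$ knows the smooth convex term $s_i$ and the nonsmooth convex term $r_i$. The term $r_i$ may be a regularizer, a distance to a data point, or the indicator of a private constraint. We ask how fast a linear rate can be guaranteed when the links carry only a few vectors per iteration.

On undirected networks, PG-EXTRA [2] solves (1.1) at a sublinear rate. On directed networks, Subgradient-Push [3] and DC-DistADMM [4] have sublinear guarantees for general convex problems. Zeng, He and Wang [1], whose paper is our starting point, proposed PG-ExtraPush, which sends $O(p)$ numbers per link and iteration. They stated a linear rate under quasi-strong convexity, bounded subgradients and a step-size condition. They also observed linear rates outside these assumptions and left the general convex case open. Alghunaim et al. [5] later ruled out a dimension-free linear rate for deterministic proximal gradient methods with private nonsmooth terms. The dependence on $p$ is therefore central.

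Cutting-plane methods [6] need $\tilde O(p)$ summed subgradients per digit. These are sequential, so they cost $\tilde O(\Delta p)$ iterations. Smoothing reduces the number of rounds at moderate accuracy $\varepsilon$, to $\tilde O(p^{1/4}/\varepsilon)$ [7, 8] and $\tilde O(p^{1/3}\varepsilon^{-2/3})$ [9], but these rates are sublinear. Interior point methods take $\tilde O(\sqrt p)$ steps for explicit linear programs [10], and their communication cost is studied in [11]. We know of no published method for general convex functions that combines $\tilde O(p)$ vectors per digit with polynomially fewer than $p$ rounds.

We give such a method, the *sketched Gaussian path* method (SG-Path). With the initial information in Assumptions 1 and 2 and unrestricted local computation, it reduces the gap bound by a factor $\varepsilon$ in

$$
\tilde O\big((\Delta\sqrt p+p/K)\log(1/\varepsilon)\big)
$$

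expected iterations (Theorem 3). The hidden factors do not depend on $\varepsilon$. In the underlying oracle model, the round complexity with $K$ calls per round is $\tilde\Theta(\sqrt p+p/K)$ at inverse polynomial accuracy and tolerance (Theorems 1 and 2). In that model, the optimal number of rounds and the optimal number of vectors are attained together. We claim no lower bound for arbitrary communication protocols.

The ideas and their origins are as follows.

1. **On algorithm development.** The method keeps the covariance of a Gaussian nearly proportional to the inverse of its averaged Hessian. This is the stationarity condition of Gaussian variational approximation [12]. Deviations are measured by the hyperbolic cosine potential of robust interior point methods [13, 14]. The Hessian is accessed only through products with vectors, and each covariance update has rank $\tilde O(\sqrt p)$. Restarts use the perspective $wf_i(x/w)$, which also appears in [1] and underlies radial methods [15].

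2. **On convergence analysis.** The sketching error can have Frobenius norm about $p^{1/4}$, so the exact and sketched Gaussians need not be close in distribution. We show that their averaged gradients and Hessians are nevertheless close. The proof uses bounds on the Gaussian-averaged higher derivatives of a convex function.

Section 2 describes the model, Section 3 the algorithm, and Section 4 the results and proofs. Section 5 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm of a vector, matrix or tensor. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_q$ the Schatten norm. For a symmetric tensor $T$, $T(E)$ is its contraction with $E$. For $M\succeq0$, $T[M]$ is obtained by applying $M^{1/2}$ to two slots of $T$. The vectors $Z,Z_j,\zeta,\zeta_j$ are standard Gaussian. The letter $C$ denotes absolute constants.

## 2. Problem reformulation

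### 2.1 Network

**Assumption 1.** The network is fixed, synchronous and strongly connected, with diameter $\Delta$. Shortest-path trees into and out of a root are given. Each link carries $K\ge1$ vectors of $p$ words per iteration. Local computation is unrestricted.

Words will have logarithmic length, as specified in Theorem 3.

**Property 1.** *If every agent holds $b$ vectors of residues modulo a word-sized integer, all agents can learn the $b$ sums in $O(\Delta+b/K)$ iterations.*

Indeed, split the vectors into packets of $K$. An agent at depth $j$ of the in-tree forwards its partial sum of packet $t$ at time $\Delta-j+t$. The root then pipelines the results down the out-tree.

### 2.2 Problem with matrix notation

A *call* at $(x,\Sigma)$, where $\Sigma\succ0$, returns a vector within a tolerance $\gamma$ of

$$
\mathbb E\nabla f(x+\Sigma^{1/2}Z).
$$

This quantity is additive in $f$, so a call costs one summed vector. A *round* is a batch of calls chosen before any of them is answered.

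For $L\ge1$, let $\mathcal F_L$ consist of the functions $f(x)=\frac12x^TAx+r(x)$ such that $0\preceq A\preceq LI$, $r$ is convex and $L$-Lipschitz, and $f$ has a minimizer $x^*$ with $|x^*|\le1$. Section 3.2 reduces (1.1) to this class. Given a final temperature $\tau_*\in(0,1]$, put

$$
\ell=\lceil C_0\log(2pL/\tau_*)\rceil,\qquad
\sigma=\frac{\tau_*}{2L\sqrt p},\qquad
\phi(x)=\mathbb Ef(x+\sigma Z)+\frac{\tau_*}2|x|^2 . \tag{2.1}
$$

Here $C_0$ is a large absolute constant, so $\ell$ exceeds any fixed constant needed below. The function $\phi$ is smooth, its derivatives of order at least two are bounded, and

$$
f\le\phi\le f+\tau_*(1+|x|^2/2),\qquad
\tau_*I\preceq\nabla^2\phi\preceq e^\ell\tau_*I,\qquad
|\nabla^3\phi|\le e^\ell. \tag{2.2}
$$

A call for $\phi$ requires one call for $f$, with covariance $\Sigma+\sigma^2I$.

The state of the algorithm is an invertible matrix $B$ and a temperature $\tau$. Its *center* and its *frame* are

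$$
x(B)=\arg\min_x\mathbb E\phi(x+BZ),\qquad \psi(z)=\phi(x(B)+Bz)/\tau .
$$

In this frame, define

$$
T_k(z,\Sigma)=\mathbb E\nabla^k\psi(z+\Sigma^{1/2}Z),\qquad g=T_1,\qquad H=T_2 .
$$

The center of a covariance $\Sigma$ is the zero of $g(\cdot,\Sigma)$. We have $\partial_zT_k=T_{k+1}$ and $\partial_\Sigma T_k=\frac12T_{k+2}$.

The algorithm keeps $S=H(0,I)$ near $I$. With $R=S-I$, define

$$
U(S)=\operatorname{tr}\cosh(\beta R),\qquad W(S)=|\cosh(\beta R)|.
$$

The parameters, which we have not optimized, are

$$
\beta=20\ell,\quad r_0=\ell^{-3},\quad \alpha=\ell^{-8},\quad \delta=\ell^{-10},\quad \nu=\ell^{-12},\quad m=\lceil\ell^{38}\sqrt p\rceil .
$$

## 3. Development of Algorithm

### 3.1 Proposed Algorithm: SG-Path

Products with an averaged Hessian are computed by finite differences of calls. Functions of $R$ are applied to vectors by Chebyshev approximation. To *recenter* at $\Sigma$ means to perform $O(\ell)$ iterations of $z\leftarrow z-\frac12g(z,\Sigma)$. All Gaussian vectors below are drawn independently.

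We use the window function

$$
\chi(y)=\frac1{1+e^{-y-1}}-\frac1{1+e^{-y}},\qquad
0<\chi(y)\le2e^{-|y|},\qquad \sum_{k\in\mathbb Z}\chi(y-k)=1 .
$$

**Initialization.** Compute $\bar H=\mathbb E\nabla^2\phi(e^\ell Z)$ with $p$ products. Set $\tau=e^{3\ell}$ and $B=\sqrt\tau\,\bar H^{-1/2}$, and recenter starting from $x=0$.

**Step.** While $\tau>\tau_*$, do the following in the current frame.

**(a) Direction.** Set

$$
\hat W=2\Big(\frac1m\sum_{j=1}^m|\cosh(\beta R)\zeta_j|^2\Big)^{1/2},\qquad
\kappa=\delta/\hat W,\qquad D=-\kappa\sinh(\beta R).
$$

The matrices $R$ and $D$ are never formed.

**(b) Sketch.** Consider the following positive semidefinite matrices $M_a$, with coefficients $c_a(s)$:

- $D^2$, with coefficient $s^2$;
- $\kappa e^{\pm\beta R}\chi(\pm\beta R-kI)$ for integers $|k|\le6\ell$, with coefficient $\mp s$.

Generate $u_{a1},\dots,u_{am}\sim N(0,M_a)$ by applying a square root of $M_a$ to Gaussian vectors. For $D^2$, use the root $D$. Put

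$$
\hat\Sigma_s=I+\sum_a\frac{c_a(s)}m\sum_{j=1}^m u_{aj}u_{aj}^T .
$$

This is a sketch of $(I+sD)^2$.

**(c) Search.** Let $N\in[\sqrt p,2\sqrt p)$ be a power of two, and use the grid $s=1/N,2/N,\dots,1$. Compute the center $\hat z_s$ of $\hat\Sigma_s$ as follows. For $s=1/N$, recenter from $0$. Then, successively for $t=1/N,2/N,4/N,\dots,1/2$, treat all grid points $s\in(t,2t]$ in parallel, recentering from $(s/t)\hat z_t$. With one fresh $\zeta$, evaluate

$$
\hat{\mathcal E}(s)=s\,(D\zeta)^T\big(H(\hat z_s,\hat\Sigma_s)-S\big)\zeta .
$$

Select the first grid point with $\hat{\mathcal E}(s)\ge\alpha$, or $s=1$ if there is none.

**(d) Update.** Move the center by $B\hat z_s$, and set

$$
B\leftarrow B\hat\Sigma_s^{1/2},\qquad \tau\leftarrow\max\{\tau_*,\ \tau/(1+\nu/\sqrt p)\}.
$$

**Final test.** At the computed center $\hat x$, evaluate $g$ and the full matrix $H$ in the final frame. Accept $(\hat x,B)$ if the singular values of $B$ lie in $[e^{-\ell},2]$, $|g|\le e^{-\ell}$, and $\|H-I\|\le1/5$.

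A call with an invalid covariance is answered by zero. A run whose state becomes invalid is rejected.

### 3.2 Restarted SG-Path over the Network

The agents maintain a common triple $(c,Q,\Gamma)$, initially $(x^0,R_0I,\Gamma_0)$ from Assumption 2 below. In each phase, agent $i$ forms

$$
h_i(y)=\frac{f_i(c+Qy)-f_i(c)}\Gamma,\qquad
\tilde h_i(y)=\inf_{w\ge1}\{wh_i(y/w)+2(w-1)\}. \tag{3.1}
$$

The agents run SG-Path on $\tilde h=\sum_i\tilde h_i$ with $L=5n/\rho$ and $\tau_*=1/(20p)$, repeating until a run is accepted. They then set

$$
c\leftarrow c+\tfrac45Q\hat x,\qquad Q\leftarrow(120p/r_0)QB,\qquad \Gamma\leftarrow\Gamma/2. \tag{3.2}
$$

Calls are answered using Property 1. The root draws and broadcasts the Gaussian vectors.

### 3.3 Special Cases

The case $K=1$ is essentially the communication budget of PG-ExtraPush. A phase then costs $\tilde O(\Delta\sqrt p+p)$ iterations, compared with $\tilde O(\Delta p)$ for cutting planes. For $\Delta\le\sqrt p$, the bound no longer depends on the diameter. For $K\ge\sqrt p/\Delta$, it equals the bound $\tilde O(\Delta\sqrt p)$ obtained with unlimited bandwidth.

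## 4. Convergence Analysis

### 4.1 Assumptions

**Assumption 2.** Each $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed and convex, and $f$ has a minimizer $x^*$ with finite value $f^*$. All agents know $n$, a point $x^0$, numbers $R_0,\Gamma_0>0$, and $\rho\in(0,1]$ such that

$$
|x^0-x^*|\le R_0,\qquad f(x)\le f^*+\Gamma_0\quad\text{whenever }|x-x^0|\le\rho R_0 .
$$

For finite-valued functions one may take $\rho=1$. With private constraints, the assumption requires a known feasible ball. Decreasing $\rho$ preserves the assumption, so we take $\rho\le c_0/(np)^2$ for a small absolute constant $c_0$.

### 4.2 Main Results

**Theorem 1 (rounds and vectors).** *Let $f\in\mathcal F_L$, let $\varepsilon\in(0,1]$, and take $\tau_*=\varepsilon/(5p)$. Suppose that calls have tolerance $e^{-C_1\ell}$, for a large absolute constant $C_1$. With probability at least $1-e^{-\ell}$, SG-Path returns $\hat x$ with $f(\hat x)\le f^*+\varepsilon$. It uses*

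$$
O(\ell^{15}\sqrt p)\ \text{ rounds}\qquad\text{and}\qquad O(\ell^{54}p)\ \text{ calls in total}.
$$

*With at most $K$ calls per round, it therefore needs $O(\ell^{15}\sqrt p+\ell^{54}p/K)$ rounds.*

The matching lower bound follows from two known theorems.

**Theorem 2 (optimality in the oracle model).** *There is an absolute constant $c$ with the following property. Fix $c'>0$, and let $\varepsilon\le p^{-c}$, $\gamma\ge p^{-c'}$ and $K\le p^{c'}$. Suppose that a randomized method makes at most $K$ calls per round, and finds an $\varepsilon$-minimizer with probability at least $1-1/p$ for every $f\in\mathcal F_1$ and all answers within tolerance $\gamma$. Then, for large $p$, it needs $(\sqrt p+p/K)/\operatorname{polylog}p$ rounds.*

**Theorem 3 (linear convergence rate).** *Let Assumptions 1 and 2 hold. In restarted SG-Path, $\ell=O(\log(2np/\rho))$, and words of $O(\ell)$ bits suffice. After $k$ phases, all agents hold the same point $c^k$, and*

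$$
f(c^k)-f^*\le2^{-k}\Gamma_0 .
$$

*Each phase takes $O(\ell^{15}\Delta\sqrt p+\ell^{54}p/K)$ iterations in expectation and sends $\tilde O(p^2)$ bits over each link in expectation.*

The error bound in Theorem 3 always holds, and only the running time is random. In particular, every $c^k$ satisfies all private constraints exactly. If $f$ has quadratic growth, as it does under the assumptions of [1], the points $c^k$ also converge linearly. The rate involves no smoothness, strong convexity or subgradient constant.

### 4.3 Proofs

#### 4.3.1 Proof of Theorem 1

We first bound the tensors $T_k$. We then show that the exact update $(I+sD)^2$ decreases $U$, and that sketching and cooling cost less than this decrease.

We use the following standard facts, with $q\ge2$.

- **(F1)** A Hilbert-space-valued polynomial $X$ of degree at most $j$ in Gaussian variables satisfies $\|X\|_{L^q}\le q^{j/2}\|X\|_{L^2}$ [16]. By Markov's inequality, $|X|\le e\|X\|_{L^q}$ except with probability $e^{-q}$.
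- **(F2)** If symmetric $p\times p$ matrices satisfy $\sum_kA_k^2\preceq I$ and $p\le e^\ell$, then $\|\sum_k\langle Z,e_k\rangle A_k\|$ has $L^{2\ell}$ norm at most $C\sqrt\ell$ [17].
- **(F3)** Hilbert-space-valued martingale differences satisfy $\|\sum_td_t\|_{L^q}^2\le Cq\sum_t\|d_t\|_{L^q}^2$ [18].
- **(F4)** For independent $u_j\sim N(0,M)$, except with probability $e^{-q}$ [19],
$$\Big\|\sum_{j\le b}(u_ju_j^T-M)\Big\|\le C\Big(\sqrt{b\|M\|(\operatorname{tr}M+q\|M\|)}+\operatorname{tr}M+q\|M\|\Big).$$

For symmetric $X$ with $\|X\|\le1/\beta$, the Golden–Thompson inequality and $e^t\le1+t+t^2$ on $[-1,1]$ give

$$
U(S+X)\le U(S)+\beta\langle\sinh\beta R,X\rangle+\beta^2\operatorname{tr}(\cosh(\beta R)X^2). \tag{4.1}
$$

Weyl's inequality also gives $W(S+X)\le eW(S)$. If $|X|\le1/\beta$, then (4.1) implies

$$
U(S+X)\le U(S)+2\beta W(S)|X|. \tag{4.2}
$$

Call a pair $(z,\Sigma)$ *regular* if $\Sigma$ and $H(z,\Sigma)$ have spectra in $[1/2,2]$.

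**Lemma 1 (averaged derivatives).** *At a regular pair, the following hold for every $M\succeq0$, matrix $E$, vector $h$, and $1\le j\le2\ell$.*

*(i) $|T_{j+2}[M]|\le(C\ell)^j\operatorname{tr}M$ and $|T_{j+2}(E)|\le(C\ell)^j\|E\|_1$.*

*(ii) With $P=\nabla^2\psi(z+\Sigma^{1/2}Z)$, we have $\mathbb E(EZ)^TP(EZ)\le C\ell^2\|E\|_1|E|$.*

*(iii) $|T_3(h)|,\ |T_4(h)|\le C\ell p^{1/4}|h|$, and $|T_5(M\otimes M)|\le C\ell^2p^{1/4}|M|^2$.*

*(iv) $|T_3[M]|^2\le C\ell\|M\|\operatorname{tr}M$ and $|T_4[M]|^2\le C\ell^2\sqrt p\,\|M\|\operatorname{tr}M$.*

**Proof.** A linear change of variables reduces the claims to $\Sigma=I$ and $H\preceq4I$. It changes the norm of a tensor of order $k$ by a factor at most $2^{k/2}$.

For any $j$, write $Z=j^{-1/2}(Z_1+\dots+Z_j)$ with independent summands. Gaussian integration by parts gives

$$
T_{j+2}=j^{j/2}\,\mathbb E[P\otimes Z_1\otimes\dots\otimes Z_j]. \tag{4.3}
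$$

By (2.2), $0\le\operatorname{tr}(MP)\le e^\ell\,\mathbb E\operatorname{tr}(MP)$. Hölder's inequality therefore gives, for every random variable $\xi$,

$$
\mathbb E[\operatorname{tr}(MP)|\xi|]\le4e\operatorname{tr}M\,\|\xi\|_{L^\ell}. \tag{4.4}
$$

(i) We have $|M^{1/2}PM^{1/2}|\le\operatorname{tr}(MP)$. Hence the pairing of $T_{j+2}[M]$ with a unit tensor $V$ is at most

$$
j^{j/2}\,\mathbb E\big[\operatorname{tr}(MP)\,|V(\cdot,\cdot,Z_1,\dots,Z_j)|\big].
$$

The last factor has $L^2$ norm one, so (4.4) and (F1) prove the first bound. The same argument bounds $T_{j+2}(M)$. For general $E$, split its symmetric part into positive and negative parts.

(ii) For every $j$, integration by parts gives

$$
\mathbb E(EZ_1)^TP(EZ_1)=\operatorname{tr}(E^THE)+j^{-1}T_4(E\otimes E)\le C\ell^2\|E\|_1|E|, \tag{4.5}
$$

where the inequality uses (i). Take $j=1$.

(iii) We have $T_3(h\otimes E)=\mathbb E[h^TPEZ]$. Cauchy–Schwarz, (4.5) and $\|E\|_1\le\sqrt p|E|$ bound $T_3(h)$. Similarly,

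$$
T_5(h\otimes M\otimes M)=3^{3/2}\,\mathbb E[(h^TPMZ_1)(Z_2^TMZ_3)]
\le C\big(\mathbb E[h^TPh\,(Z_2^TMZ_3)^2]\big)^{1/2}\big(\mathbb E(MZ_1)^TP(MZ_1)\big)^{1/2}.
$$

By (4.4), (F1) and (4.5), this is at most $C\ell^2p^{1/4}|h||M|^2$.

The remaining bounds use the following domination. For symmetric matrices $E_k$ and $a>0$, put $\Theta=aI+a^{-1}\sum_kE_k^2$. Then $\sum_kE_k\Theta^{-1}E_k\preceq\Theta$. Applying (F2) to $\Theta^{-1/2}E_k\Theta^{-1/2}$ gives

$$
-\xi\Theta\preceq\sum_k\langle Z_1,e_k\rangle E_k\preceq\xi\Theta,\qquad \|\xi\|_{L^{2\ell}}\le C\sqrt\ell. \tag{4.6}
$$

Let $V=T_4(h)$, a symmetric tensor of order three with slices $E_k=V(e_k)$. Put $v=V(Z_1\otimes Z_2)$. By (4.3) with $j=2$,

$$
|V|^2=2\,\mathbb E[h^TPv]\le4|h|(\mathbb Ev^TPv)^{1/2}.
$$

Integration by parts in $Z_1$ and $Z_2$ yields

$$
\mathbb Ev^TPv=\sum_k\operatorname{tr}(E_kHE_k)+\sum_kT_4(E_k\otimes E_k)+\tfrac14T_6(V\otimes V).
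$$

By (i), the two sums are at most $C\ell^2\sqrt p|V|^2$. For the last term, use (4.3) with $j=4$, then (4.6), (4.4) and (F1):

$$
T_6(V\otimes V)=16\,\mathbb E[\operatorname{tr}(PV(Z_1))\,V(Z_2\otimes Z_3\otimes Z_4)]\le C\ell^2|V|\operatorname{tr}\Theta .
$$

The choice $a=|V|/\sqrt p$ gives $\operatorname{tr}\Theta=2\sqrt p|V|$. Thus $|V|\le C\ell p^{1/4}|h|$.

(iv) Put $E_k=M^{1/2}T_3(e_k)M^{1/2}$ and $b=\sum_k|E_k|^2=|T_3[M]|^2$. By (4.3) with $j=1$, (4.6) and (4.4),

$$
b=\mathbb E\operatorname{tr}\Big(M^{1/2}PM^{1/2}\sum_k\langle Z,e_k\rangle E_k\Big)
\le C\sqrt\ell\operatorname{tr}(M\Theta)\le C\sqrt\ell\,\big(a\operatorname{tr}M+\|M\|b/a\big).
$$

Optimizing over $a$ proves the first bound. If $(\lambda_i,v_i)$ are the eigenpairs of $M$, then $|T_4[M]|^2\le\|M\|\sum_i\lambda_i|T_4(v_i)|^2$. Part (iii) now proves the second. ∎

**Lemma 2 (local stability).** *Suppose that $\|\Sigma-I\|\le1/3$ and $\|H(z,\Sigma)-I\|\le1/3$. Then every pair $(z',\Sigma')$ with $|z'-z|+|\Sigma'-\Sigma|\le r_0$ is regular. If $z$ is the center of $\Sigma$, recentering from within distance $r_0$ contracts the distance to $z$ by a factor $3/4$ per iteration.*

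**Proof.** Apply Lemma 1(i) with $E=vv^T$ for unit vectors $v$. Along a path of regular pairs, it gives $\|\dot H\|\le C\ell^2(|\dot z|+|\dot\Sigma|)$. Since $C\ell^2r_0<1/6$, the segment to $(z',\Sigma')$ cannot leave the regular set. The contraction follows from $\frac12I\preceq H\preceq2I$ on the ball. ∎

We next study the exact update. Let $\|S-I\|\le1/10$ and $W\le\hat W\le4W$, where $W=W(S)$. Then $|D|\le\delta$. For $s\in[0,1]$, put $B_s=I+sD$, let $z_s$ be the center of $B_s^2$, and define

$$
H_s=H(z_s,B_s^2),\qquad Y_s=H_sB_s,\qquad S_s=B_sH_sB_s,\qquad \mathcal E(s)=s\langle D,Y_s-Y_0\rangle .
$$

The function $F(z,E)=\mathbb E\psi(z+EZ)$ is jointly convex. Hence $G(s)=F(z_s,B_s)$ is convex, with $G'(s)=\langle D,Y_s\rangle$. In particular, $\mathcal E$ is nonnegative and nondecreasing.

**Lemma 3 (the exact update).** *If $\mathcal E(s)\le4\alpha$, then:*

*(i) $\|H_s-I\|\le1/4$ and $\|S_s-S\|\le1/\beta$;*

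*(ii) $\mathcal E'(s)\le\alpha\sqrt p$ and $|\dot z_s|\le\alpha\sqrt p$;*

*(iii) $|z_t-(t/s)z_s|\le4\sqrt\alpha$ for $0<t\le s$;*

*(iv) $U(S_s)\le U(S)-(W/\delta)\big(\mathcal E(s)+s^2|D|^2/2\big)$.*

**Proof.** First work on an interval $[0,t]\subseteq[0,s]$ on which the pairs are regular. Let $P=\nabla^2\psi(z_t+B_tZ)$ and $v=\dot z_t+DZ$. Differentiating the center equation gives $\mathbb EPv=0$. Consequently,

$$
G''=\mathbb Ev^TPv,\qquad \dot Y=\mathbb E[PvZ^T],\qquad
G''+\dot z^TH\dot z=\mathbb E(DZ)^TP(DZ)\le C\ell^2\sqrt p\,\delta^2. \tag{4.7}
$$

Cauchy–Schwarz and Lemma 1(ii) give $\langle E,\dot Y\rangle^2\le C\ell^2G''\|E\|_1|E|$. Let $E$ be the partial isometry formed from the top $k$ singular vectors of $\dot Y$. This shows that $\sigma_k(\dot Y)^2\le C\ell^2G''/\sqrt k$. Summing fourth powers of the singular values gives $\|\dot Y\|_4^2\le\ell^3G''$. Integrating,

$$
\|Y_t-Y_0\|_4^2\le\ell^3\mathcal E(t)\le4\ell^{-5}. \tag{4.8}
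$$

This proves (i) on the interval. By continuity, regularity then holds on all of $[0,s]$. Part (ii) follows from (4.7).

By convexity,

$$
F((t/s)z_s,B_t)\le(1-t/s)G(0)+(t/s)G(s)\le G(t)+\mathcal E(s).
$$

Lemma 2 gives $F(z,B_t)-G(t)\ge\frac14\min\{|z-z_t|,r_0\}^2$. Since $4\sqrt\alpha<r_0$, part (iii) follows.

For (iv), put $b=\mathcal E(s)+s^2|D|^2/2$ and $X=S_s-S=Y_s-Y_0+sDY_s$. Then

$$
\langle D,X\rangle=\mathcal E(s)/s+s\operatorname{tr}(D^2Y_s)\ge b,\qquad \|X\|_4^2\le2\ell^3b,
$$

where the second bound uses (4.8). Also, $\sinh\beta R=-(\hat W/\delta)D$ and $\operatorname{tr}(\cosh(\beta R)X^2)\le W\|X\|_4^2$. Thus (4.1) gives

$$
U(S_s)-U(S)\le-\beta Wb/\delta+2\beta^2\ell^3Wb\le-Wb/\delta .\qquad∎
$$

The next lemma allows the update to have low rank.

**Lemma 4 (the sketch).** *Let $z$ be the center of $\Sigma$, let $H=H(z,\Sigma)$, and suppose that $\|\Sigma-I\|,\|H-I\|\le1/4$. Fix at most $\ell^2$ matrices $M_a\succeq0$ with $\|M_a\|\operatorname{tr}M_a\le1$, and numbers $|c_a|\le1$. For independent $u_{aj}\sim N(0,M_a)$, put*

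$$
\Xi=\sum_a\frac{c_a}m\sum_{j=1}^m(u_{aj}u_{aj}^T-M_a).
$$

*With probability at least $1-e^{-8\ell}$, the following holds for every symmetric $\hat\Sigma$ with $|\hat\Sigma-\Sigma-\Xi|\le e^{-2\ell}$. Its center $\hat z$ and its Hessian $\hat H=H(\hat z,\hat\Sigma)$ satisfy*

$$
\|\hat\Sigma-\Sigma\|,\ |\hat z-z|,\ |\hat H-H|\le\nu,\qquad
U(\hat\Sigma^{1/2}\hat H\hat\Sigma^{1/2})\le U(S')+\nu W(S'),
$$

*where $S'=H^{1/2}\Sigma H^{1/2}$.*

**Proof.** Put $\theta=\sqrt p/m\le\ell^{-38}$ and $q=10\ell$. Each probabilistic estimate below fails with probability at most $e^{-q}$, and fewer than $e^{2\ell}$ such estimates are used. The hypothesis implies $\|M_a\|\le|M_a|\le1$ and $\operatorname{tr}M_a\le\sqrt p$.

**1) The covariance.** Order the summands of $\Xi$ by $a$ and then by $j$. Call them $\Xi_t$, and put $\Sigma_t=\Sigma+\sum_{i\le t}\Xi_i$. By (F1) and (F4), for all $t$,

$$
|\Xi_t|\le C\ell\theta,\qquad \|\Sigma_t-\Sigma\|\le C\ell^3\sqrt\theta\le\ell^{-15}. \tag{4.9}
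$$

**2) One increment.** Keep $z$ fixed. Suppose that $\Sigma_{t-1}$ and $H(z,\Sigma_{t-1})$ are within $1/3$ of $I$ in operator norm. For $k=1,2$, define

$$
V_{k,t}=\sum_{j=1}^{\ell-1}\frac{T_{k+2j}(\Xi_t^{\otimes j})}{2^jj!},
$$

with the tensors evaluated at $(z,\Sigma_{t-1})$. If the supposition fails, set $V_{k,t}=0$.

When it holds, (4.9) and Lemma 2 make the segment to $\Sigma_t$ regular. Taylor's theorem and Lemma 1(i) then give

$$
|T_k(z,\Sigma_t)-T_k(z,\Sigma_{t-1})-V_{k,t}|\le(C\ell)^{2\ell}p\,|\Xi_t|^\ell\le e^{-10\ell}. \tag{4.10}
$$

We estimate $V_{k,t}$ conditionally on the preceding summands. Write $\Xi_t=c(uu^T-M)/m$, and expand $T_{k+2j}((uu^T-M)^{\otimes j})$ into Wick monomials. They are indexed by partial pairings of $2j$ slots, so there are at most $(2j)^{2j}$ of them. Each has $L^2$ norm at most $(2j)^j$ times the norm of its coefficient tensor.

In that tensor, each pair of slots is either contracted with $M$ or multiplied by $M^{1/2}\otimes M^{1/2}$. Neither operation increases the norm. Keeping just one of these operations, Lemma 1(i) bounds the coefficient by $(C\ell)^{2j}\sqrt p$. By (F1), the $j$th term of $V_{k,t}$ therefore has $L^q$ norm at most $(C\ell^6/m)^j\sqrt p$. It follows that:

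- the terms with $j\ge2$ have total $L^q$ norm at most $C\ell^{12}\theta/m\le1/m$;
- the terms with $j\ge3$ have total $L^q$ norm at most $1/m^2$.

The term $j=1$ has mean zero, and

$$
\mathbb E|T_{k+2}(uu^T-M)|^2=2|T_{k+2}[M]|^2,
$$

which Lemma 1(iv) controls. For $k=1$, the term $j=2$ has mean $c^2T_5(M\otimes M)/(4m^2)$, which Lemma 1(iii) controls.

Put $\omega_1=p^{-1/4}$ and $\omega_2=1$. Since $1/m=p^{-1/4}\sqrt{\theta/m}$, these estimates give

$$
\|V_{k,t}\|_{L^q}\le C\ell^2\omega_k\sqrt{\theta/m},\qquad
\big|\mathbb E[V_{k,t}\mid\Xi_1,\dots,\Xi_{t-1}]\big|\le C\ell^{12}\omega_k\theta/m .
$$

**3) All increments.** There are at most $\ell^2m$ increments. Apply (F3) to the centered increments and use Markov's inequality. Every partial sum of $V_{k,t}$ then has norm at most

$$
C\omega_k(\ell^{7/2}\sqrt\theta+\ell^{14}\theta)\le\ell^{-15}\omega_k .
$$

Together with (4.9) and (4.10), this shows by induction that the supposition in part 2 always holds. By Lemmas 1(i) and 2, the additional error in $\hat\Sigma$ changes $g$ and $H$ by at most $C\ell^2\sqrt p\,e^{-2\ell}$. Thus

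$$
|g(z,\hat\Sigma)|\le2\ell^{-15}p^{-1/4},\qquad |H(z,\hat\Sigma)-H|\le2\ell^{-15}.
$$

Lemma 2 gives strong convexity with modulus $1/2$ on the ball of radius $r_0$ about $z$. Hence $|\hat z-z|\le4\ell^{-15}p^{-1/4}$. Integrating the bound on $T_3(h)$ from Lemma 1(iii) gives $|\hat H-H|\le C\ell^{-14}$.

**4) The potential.** Put $X=H^{1/2}\Xi H^{1/2}$ and $M_a'=H^{1/2}M_aH^{1/2}$. Then $\mathbb EX=0$ and

$$
|\mathbb EX^2|=\Big|\sum_a\frac{c_a^2}m\big(M_a'^2+M_a'\operatorname{tr}M_a'\big)\Big|\le C\ell^2\theta .
$$

By (4.9), we may apply (4.1) at $S'$. The inner product in (4.1) has $L^2$ norm at most $C\ell W(S')/\sqrt m$. The trace is the squared norm of a polynomial of degree two, and its mean is at most $C\ell^2\theta W(S')$. By (F1),

$$
U(S'+X)\le U(S')+C(\ell^3\sqrt\theta+\ell^6\theta)W(S').
$$

The matrix $H^{1/2}\hat\Sigma H^{1/2}$ is within $2e^{-2\ell}$ of $S'+X$ in Frobenius norm. It has the same spectrum as $\hat\Sigma^{1/2}H\hat\Sigma^{1/2}$, which is within $C\ell^{-14}$ of $\hat\Sigma^{1/2}\hat H\hat\Sigma^{1/2}$. Two applications of (4.2) bound the total increase by $C\ell^{-13}W(S')\le\nu W(S')$. ∎

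**Lemma 5 (correctness and cost of a run).** *For any $\tau_*\in(0,1]$, a run with tolerance $e^{-C_1\ell}$ has the costs stated in Theorem 1 and is accepted with probability at least $1-e^{-\ell}$. Every accepted output satisfies*

$$
\|S-I\|\le1/4,\qquad |B^{-1}(\hat x-x(B))|\le r_0/2 . \tag{4.11}
$$

**Proof.** We maintain the invariant $U(S)\le2p$. It implies $\|S-I\|\le\log(4p)/\beta\le1/10$.

**1) Initialization.** Integration by parts shows that the averaged Hessian of $\phi$ differs from $A+\tau_*I$ by at most $L/\sigma_{\min}(B)$ in operator norm, at every mean. Apply this to $e^\ell I$ and to the initial $B$. In the initial frame we obtain $\|H(z,I)-I\|\le1/\beta$ for all $z$, and the gradient at the starting point has norm at most one. Recentering therefore succeeds, and $U\le p\cosh1\le2p$.

**2) Precision.** By the invariant and (2.2), $\tau$ and the singular values of $B$ lie between $e^{-O(\ell)}$ and $e^{O(\ell)}$. A difference quotient with increment $\sqrt\gamma$ has error $O(e^\ell\sqrt\gamma)$ in the original coordinates.

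The function $\chi$ has no zeros or poles in $|\operatorname{Im}y|<\pi$. Hence every function applied to $R$ is analytic and bounded by $e^{O(\ell)}$ within distance $1/\beta$ of $[-1,1]$. For any fixed $c$, its Chebyshev expansion of degree $O(\ell^2)$ has error $e^{-c\ell}$. The three-term recurrence amplifies errors only polynomially in the degree.

For large $C_1$, all required centers and vectors are therefore computed to accuracy $e^{-c\ell}$, with $c$ as large as needed. These errors do not accumulate between steps, because the invariant concerns the exact center of the stored matrix $B$.

**3) The sketch.** By (F1), $W\le\hat W\le4W$ except with probability $e^{-10\ell}$. We have

$$
e^y\chi(y-k)\le2\min\{e^k,e^{2y-k}\}.
$$

Each windowed matrix thus satisfies $\|M_a\|\operatorname{tr}M_a\le4\kappa^2\operatorname{tr}e^{\pm2\beta R}\le16\delta^2\le1$. The matrix $D^2$ satisfies the same condition. Since $\|\beta R\|\le2\ell$, the omitted windows are negligible:

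$$
\Big|I+\sum_ac_a(s)M_a-B_s^2\Big|\le Ce^{-4\ell}.
$$

By Lemma 3(i), Lemma 4 applies to $(z_s,B_s^2)$ at every grid point with $\mathcal E(s)\le4\alpha$. This set of points is fixed before the sketch is drawn. At these points, Lemma 4 and (F1) show that the statistic evaluated at the exact sketched center satisfies

$$
|\hat{\mathcal E}(s)-\mathcal E(s)|\le\delta\nu+2\delta^2+C\ell\delta\le\alpha/4 .
$$

Whenever recentering succeeds, the computed statistic has error at most $\alpha/2$.

**4) The search.** We use induction along the grid. If the search has not stopped before $s$, then $\mathcal E(s-1/N)\le3\alpha/2$. Lemma 3(ii) and continuity give $\mathcal E(s)\le5\alpha/2$.

For $s=1/N$, the starting point is within $\alpha+2\nu$ of the sketched center, by Lemmas 3(ii) and 4. For later points it is within $8\sqrt\alpha+4\nu$, by Lemmas 3(iii) and 4. Both distances are below $r_0$, so recentering succeeds by Lemma 2.

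All computations up to and including the selected point are therefore accurate, and later ones are unused. The selected point has $\mathcal E(s)\le4\alpha$, and either $\mathcal E(s)\ge\alpha/2$ or $s=1$.

**5) The invariant.** By Lemma 4 and (4.2), sketching and cooling add at most $C\ell\nu W$ to $U(S_s)$.

If $W^2\ge2p$, then $|D|^2=\kappa^2(W^2-p)\ge\delta^2/32$. In either stopping case, Lemma 3(iv) gives $U(S_s)\le U(S)-\delta W/64$. This decrease exceeds $C\ell\nu W$.

If $W^2<2p$, then $U(S_s)\le U(S)\le\sqrt p\,W<\sqrt2\,p$. The new potential is again at most $2p$.

**6) Cost and final test.** There are $O(\ell^{13}\sqrt p)$ steps. Each takes $O(\ell^2)$ rounds and $O(\ell^3m)$ calls. Initialization and the final test add $O(p+\ell)$ calls. A union bound over steps and grid points gives failure probability at most $e^{-\ell}$. Otherwise, the invariant and (2.2) ensure acceptance.

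Conversely, the singular value check and (2.2) make the final test accurate, whatever happened earlier in the run. If the test accepts, Lemma 2 and its proof give (4.11). ∎

**Lemma 6 (the certificate).** *Suppose that (4.11) holds with $\tau=\tau_*$. Put $x=x(B)$ and $\bar F=\mathbb E\phi(x+BZ)$. Then*

$$
f(x+Bv)\le f^*+(2p+3)\tau_*\qquad(|v|\le r_0), \tag{4.12}
$$

$$
\phi(x+Bv)\ge\bar F+\tau_*(r_0|v|/4-2p)\qquad(|v|\ge r_0). \tag{4.13}
$$

**Proof.** For any $v$, put $\lambda=\min\{1,r_0/|v|\}$. Joint convexity of $F$ and Lemma 2 give

$$
\begin{aligned}
\lambda\psi(v)+(1-\lambda)F(0,I)&\ge F(\lambda v,(1-\lambda)I)\\
&\ge F(\lambda v,I)-\lambda\operatorname{tr}H(\lambda v,I)\\
&\ge F(0,I)+\lambda^2|v|^2/4-2\lambda p .
\end{aligned}
$$

This proves (4.13). It also gives $\bar F\le\phi(x^*)+2p\tau_*\le f^*+(2p+2)\tau_*$. For $|v|\le r_0$, Jensen's inequality and Lemma 2 give $\psi(v)\le F(v,I)\le F(0,I)+1$. Since $f\le\phi$, (4.12) follows. ∎

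Theorem 1 follows from Lemma 5 and (4.12), because $(2p+3)\tau_*\le\varepsilon$. Splitting each round into batches of at most $K$ calls gives its last assertion. ∎

#### 4.3.2 Proof of Theorem 2

Braverman et al. [20] prove that minimizing a convex quadratic with polynomial condition number to inverse polynomial relative accuracy requires $p/\operatorname{polylog}p$ gradient queries, even for randomized methods. After scaling, these quadratics belong to $\mathcal F_1$. For a quadratic, the ordinary gradient is an exact answer to a call. This gives the term $p/K$.

Bubeck et al. [9, Theorem 1] construct random convex $O(1)$-Lipschitz functions $h$ on the unit ball with the following property. For some $N=\Omega(\sqrt{p/\log^3p})$, consider any method making polynomially many value and gradient queries in each of $N$ rounds. With probability at least $1/2$, all its queries have gap at least $1/(4\sqrt N)$.

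Normalize $h$ to be $1/3$-Lipschitz with $h(0)=0$, and put

$$
r(x)=wh(x/w)+\tfrac23(w-1),\qquad w=\max\{1,|x|\}.
$$

The displayed expression is jointly convex in $(x,w)$ and nondecreasing in $w$ for $w\ge\max\{1,|x|\}$. Hence $r$ is convex. It is $1$-Lipschitz, extends $h$, and satisfies $r(x)\ge h(x/w)$. Thus $r\in\mathcal F_1$.

One query to $h$ gives a subgradient of $r$. Averages of polynomially many sampled subgradients answer all calls within tolerance $p^{-c'}$, with probability at least $1-1/p$. One further round queries the projection of the output onto the ball. The bound of [9] now gives the term $\sqrt p$. ∎

#### 4.3.3 Proof of Theorem 3

We show that every phase preserves

$$
|Q^{-1}(x^*-c)|\le1,\qquad f(c+Qy)\le f^*+\Gamma\quad(|y|\le\rho). \tag{4.14}
$$

This holds initially by Assumption 2. Put $h=\sum_ih_i$, $y^*=Q^{-1}(x^*-c)$ and $h^*=h(y^*)\in[-1,0]$.

**1) The transformed objective.** Each $\tilde h_i$ is convex, as a partial minimum of a jointly convex function. Choose $g_i\in\partial h_i(0)$. Since $h\le1$ on the ball of radius $\rho$, we have $|\sum_ig_i|\le1/\rho$. Each nonnegative function $h_i-\langle g_i,\cdot\rangle$ is therefore at most $2$ on that ball. Taking $w=\max\{1,|y|/\rho\}$ in (3.1) gives

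$$
0\le\tilde h_i(y)-\langle g_i,y\rangle\le4\max\{1,|y|/\rho\}.
$$

A convex function with this growth is $4/\rho$-Lipschitz. Hence $\tilde h$ is $5n/\rho$-Lipschitz.

The infimum in (3.1) is attained at some $w_i$, by lower semicontinuity and coercivity in $w$. Put $w=\max_iw_i$. Since $h_i(0)=0$, the function $w\mapsto wh_i(y/w)$ is nonincreasing. Thus

$$
\tilde h(y)\ge wh(y/w)+2(w-1)\ge h^*+(w-1). \tag{4.15}
$$

Also $\tilde h\le h$, so $y^*$ minimizes $\tilde h$ with value $h^*$. This proves that $\tilde h\in\mathcal F_L$.

If $\tilde h(y)\le h^*+1/4$, then (4.15) gives $w\le5/4$ and $\frac54h(\frac45y)\le wh(y/w)\le h^*+1/4$. Consequently,

$$
h(\tfrac45y)\le h^*+2/5 . \tag{4.16}
$$

**2) The restart.** Consider an accepted run, and write $x=x(B)$. Since $(2p+3)\tau_*\le1/4$, equations (4.11), (4.12) and (4.16) give

$$
h(\tfrac45\hat x+Bv)\le h^*+1/2\qquad(|v|\le r_0/4).
$$

Next, $\bar F\ge h^*$, while both $\phi(y^*)$ and $\phi(0)$ are at most $h^*+1+2\tau_*$. By (4.13), both $|B^{-1}(y^*-x)|$ and $|B^{-1}x|$ are at most $96p/r_0$. Therefore

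$$
|B^{-1}(y^*-\tfrac45\hat x)|\le120p/r_0 .
$$

The update (3.2) thus satisfies (4.14) with inner radius $r_0^2/(480p)$. This is at least $\rho$, because $\rho\le c_0/(np)^2$ implies

$$
480p\ell^6\rho\le C\sqrt\rho\,\log^6(1/\rho)\le1 .
$$

Taking $y=0$ in (4.14) proves the error bound.

**3) Communication.** To answer a call, each agent rounds its averaged gradient to integer multiples of $e^{-C_1\ell}/(np)$. The rounded sum is within tolerance, and its norm is at most $L+1$. It can therefore be recovered from its residue modulo a power of two with $O(\ell)$ bits, even when individual gradients are large.

The Gaussian vectors are rounded and broadcast with $O(\ell)$ bits per coordinate. Their number is at most the number of calls, and their rounding is covered by part 2 of Lemma 5. A run is rejected if a coordinate exceeds $e^\ell$, an event of negligible probability. All agents process identical data, so their states agree.

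By Property 1 and Lemma 5, one run takes $O(\ell^{15}\Delta\sqrt p+\ell^{54}p/K)$ iterations and sends $\tilde O(p^2)$ bits per link. Conditionally on the past, it is accepted with probability at least $1/2$. A phase therefore needs at most two runs in expectation. ∎

## 5. Conclusion

Under Assumptions 1 and 2, convex problems with arbitrary private nonsmooth terms can be solved over a directed network in $\tilde O(\Delta\sqrt p+p/K)$ expected iterations per digit. In the Gaussian-averaged gradient model, the optimal numbers of rounds and vectors are attained together, up to logarithmic factors.

The result concerns communication complexity. Its logarithmic factors are large, and we make no claim about practical speed. Each vector requires a local Gaussian integral, so the method does not achieve $\tilde O(p)$ ordinary subgradient or proximal evaluations. Whether that is possible in $\tilde O(\sqrt p)$ rounds is not settled here, and neither is the nonconvex case raised in [1].
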